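# Quasi-Polynomial Relative Approximation of the KL Divergence Between Gauss Mixtures With a Common Covariance and Arbitrary Means

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Probabilistic retrieval ranks database classes by the Kullback–Leibler (KL) divergence between mixture densities. The ranking has a closed form when a common covariance tends to zero, but the usual approximations at nonzero covariance have no relative error guarantee. We give a randomized algorithm that evaluates the divergence within a factor $1\pm\varepsilon$ for any two Gauss mixtures whose components all share one covariance. With $C$ distinct means and smallest nonzero weight $w$, it uses $\varepsilon^{-O(1)}(C+\log(1/w))^{O(\log^2C)}$ real arithmetic operations after polynomial preprocessing. The means need not be separated or bounded, and the divergence may be arbitrarily small. We also show that one component of a different variance makes even a very coarse approximation NP-hard. The algorithm rests on a method for integrating exponential sums with cancellation against log-concave densities.**

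*Index Terms*—**Exponential sums, Gauss mixture, Kullback–Leibler (KL) divergence, log-concave density, probabilistic retrieval, semidefinite programming, stochastic localization.**

## I. Introduction

With a large query sample and equally likely classes, the retrieval rule of minimum error selects the class whose density is nearest to the query density in Kullback–Leibler (KL) divergence. Gauss mixtures are standard models for these densities, and no general closed form is known for their divergence. Vasconcelos [25] solved the ranking problem for vector quantizers, which are the limits of mixtures with a vanishing common covariance. He also proposed the asymptotic likelihood approximation for mixtures whose components overlap little.

This leaves open whether the divergence can be evaluated efficiently, with a guarantee, at every degree of overlap. The natural guarantee is relative error, since it yields an approximate nearest neighbor however close the competing classes are to the query. It is difficult to obtain because overlapping components can cancel to very high order. The divergence may then be determined by a region that no component visits with appreciable probability.

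We prove two results about this problem.

1. If all components of both mixtures share a covariance, the divergence can be approximated within $1\pm\varepsilon$ by a randomized algorithm using
$$\mathrm{poly}(n,C)+\varepsilon^{-O(1)}\bigl(C+\log(1/w)\bigr)^{O(\log^2C)}$$
real arithmetic operations. Here $n$ is the dimension, $C$ the number of distinct means, and $w$ the smallest nonzero weight. The bound does not involve the means, the covariance, or the value of the divergence.
2. If one query component may have covariance $4I$ while all others have covariance $I$, approximation within $2^{N^{1-\gamma}}$ is NP-hard for every fixed $\gamma\in(0,1)$. Here $N$ is the input length.

The first result is quasi-polynomial, not polynomial, in $C$. It follows from an integration theorem that makes no reference to mixtures. That theorem has two ingredients: Jensen's inequality holds, up to a quasi-polynomial factor, for a class of nonconvex exponential sums; and a semidefinite program locates the regions where such a sum is large.

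Section II describes the problem, earlier work, and the results we import. Section III proves the integration theorem, which Section IV applies to the KL divergence. Section V gives the hardness result, and Section VI concludes.

## II. Probabilistic Retrieval With Gauss Mixtures

Let $\mathcal G(x,\mu,\Sigma)$ be the Gaussian density on $\mathbb R^n$, and let $\varphi$ be the standard one. List the distinct means of the query and database mixtures together as $\mu_1,\dots,\mu_C$, with $C\ge2$, so that
$$P=\sum_{j=1}^Cp_j\,\mathcal G(\cdot,\mu_j,\Sigma),\qquad Q=\sum_{j=1}^Cq_j\,\mathcal G(\cdot,\mu_j,\Sigma).\tag{1}$$
Weights may vanish, but $p_j+q_j>0$. We write
$$\mathrm{KL}(P\|Q)=\int h,\qquad h=P\log\frac PQ-P+Q,\qquad g=\frac{(P-Q)^2}{P+Q}.$$
These integrands satisfy
$$g/2\le h\le6\bigl(1+\log_+(P/Q)\bigr)g.\tag{2}$$
The lower bound follows from $h=\int_Q^P(P-t)t^{-1}dt$. For the upper bound, use $h\le(P-Q)^2/Q$ when $P\le2Q$, and $g\ge P/6$ otherwise.

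### A. The Source of the Difficulty

Take $Q=\varphi$ and $P=(1-\delta)\varphi+\delta\varphi(\cdot-\mu)$, with $|\mu|$ large. As $\delta\to0$, almost all of the divergence comes from points near $2\mu$, far from both means. Additional components shared by $P$ and $Q$ suppress parts of this region through the denominator of $g$. What remains is a smoothed polyhedron.

In general, for $\Sigma=I$, we have $g=F^2\varphi/S$. Here $S$ is a positive combination of exponentials of linear functions, and $F$ is a signed one. The factor $\varphi/S$ is log-concave, so each term of the expanded square can be integrated approximately. The terms can, however, cancel to any precision, so these estimates give no relative guarantee for their sum.

### B. Earlier Work

Matching and variational approximations were developed in [15], [17], [25], and guaranteed additive bounds for univariate mixtures in [23]. These do not provide arbitrary relative accuracy.

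Comparison inequalities for location mixtures appear in [11], [18], [20]. The moment characterization of [11] assumes bounded means and has constants at least exponential in the number of components. For means in a ball of radius $R$, Lee and Ma [20] compare KL and $\chi^2$ with squared Hellinger distance. Their factors, of order $R^2$ and $e^{4R^2}$, are sharp. The Hellinger distance itself still has to be computed, and $R$ diverges in the quantizer limit.

The closest algorithmic work concerns total variation between mixtures of discrete product distributions. Feng et al. [14] obtained relative error at a cost exponential in the number of components. Bhattacharyya et al. [4] made the cost polynomial. Their method uses the fact that the integrand is the absolute value of a linear function of the component densities, which is not true of $h$ or $g$.

### C. Computational Model and Imported Results

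We count operations on real numbers, as in [4]. Arithmetic, comparisons, elementary functions, and uniform random numbers have unit cost. Symmetric eigendecomposition has polynomial cost. We do not analyze round-off. All implied constants are absolute.

Besides the ellipsoid method [16], we use three results.

**(F1)** Let $U$ be convex and $O(M)$-Lipschitz on a ball of radius in $[1,M]$ and dimension at most $M$. Using $\mathrm{poly}(M,1/\zeta)$ operations and evaluations of $U$, one can sample the density proportional to $e^{-U}$ within total variation $\zeta$. At the same cost one can estimate $\log\int e^{-U}$ within $\zeta$, with failure probability $e^{-M}$ [1], [22].

**(F2)** A density proportional to $e^{-x^THx/2}$ times a log-concave function, with $H\succ0$, has covariance at most $H^{-1}$ [8].

**(F3)** There is an absolute constant $c_*$ such that $\mathrm{Var}(Y^TTY)\le c_*\|T\|_{\rm HS}^2$ for every symmetric $T$ and every log-concave $Y$ with mean zero and identity covariance. This is due to Letwin [21] and also follows from [5].

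Using Klartag's earlier bound $c_*=O(\log(2d))$ in dimension $d$ [19] would only change the exponents $\log^2$ below to $\log^3$.

## III. Integration of Exponential Sums

An *exponential sum with $K$ terms* is a function $\sum_{i\le K}c_ie^{\xi_i\cdot x}$, with real frequencies $\xi_i$ and real coefficients of either sign. In this section, $M$ exceeds a sufficiently large absolute constant.

*Definition 1:* Let $\max(2,d)\le k\le M$. A function on $\mathbb R^d$ is *$(k,M)$-regular* if
$$W(x)=|e^{x\cdot A}v|^2,\qquad x\cdot A=\sum_jx_jA_j,$$
where $v\ne0$, the real matrices $A_j$ have size at most $k$ and a given common real eigenbasis, and $\|u\cdot A\|\le M/2$ for all unit $u$. A probability density $\nu$ is *$M$-regular* if it is proportional to $e^{-U}$ on a centered ball of radius in $[1,M]$, where $U$ is convex, $M$-Lipschitz, and can be evaluated.

A regular $W$ is a positive exponential sum with at most $k^2$ terms, and $\log W$ is $M$-Lipschitz. There is no bound on the cancellation between its terms.

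### A. An Approximate Jensen Inequality

We first show that a Gaussian step is not too likely to make an exponential sum small.

*Lemma 1:* If $W$ is an exponential sum with $K$ terms and $Z$ is a centered Gaussian vector, then, for every $x$,
$$\Pr\{|W(x+Z)|\ge|W(x)|/K\}\ge\frac1{K(K+1)}.$$

*Proof:* Appendix I.

The next lemma extracts such a step from a log-concave density. It uses Eldan's stochastic localization [12], with the control of Eldan, Mikulincer, and Zhai [13].

*Lemma 2:* Let $\nu$ be a compactly supported log-concave density on $\mathbb R^d$ with mean $a$ and covariance $\Sigma$. Let $0<\beta<1/2$ and $\tau=c/\log(2d/\beta)$, for a sufficiently small absolute constant $c>0$. There are a random density $\nu'$ with $\mathbb E\nu'=\nu$ and a vector $Z\sim N(0,\tau\Sigma)$ such that, with probability at least $1-\beta$, the mean of $\nu'$ is $a+Z$ and
$$\nu'(x)\propto e^{\theta\cdot x-x^THx/2}\nu(x)\quad\text{for some }\theta\text{ and some }H\succeq\tfrac49\tau\Sigma^{-1}.$$

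*Proof:* Appendix I.

A polylogarithmic number of these steps concentrates the density almost at a point. This gives the following inequality.

*Theorem 1:* Let $\max(2,d)\le K\le M$. Let $W>0$ be an exponential sum on $\mathbb R^d$ with $K$ terms and $M$-Lipschitz logarithm. If $\nu$ is a log-concave density with mean $a$, supported in a ball of radius $M$, then
$$W(a)\le M^{O(\log^2K)}\int W\nu.$$

*Proof:* Appendix II.

### B. A Semidefinite Relaxation

Fix regular $W$ and $\nu$, and normalize $|v|=1$. Define
$$\Lambda(\theta)=\log\int e^{\theta\cdot x}\nu,\qquad\nu_\theta=e^{\theta\cdot x-\Lambda(\theta)}\nu,\qquad\Phi(x)=\max_{|\theta|\le M}\{\theta\cdot x-\Lambda(\theta)\}.$$
We want to cover $W\nu$ by a few of the tilted densities $\nu_\theta$. Theorem 1 will reduce this task to approximately maximizing $We^{-\Phi}$, which is not a convex problem.

Add a coordinate, writing $z=(x,y)$ and $A_{d+1}=-I/2$. Then
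$$\overline W(z)=|e^{z\cdot A}v|^2=W(x)e^{-y}.$$
Set
$$D=20M^2,\qquad\delta=e^{-2MD},\qquad m=2^s\in[M^{10},2M^{10}).$$
Let $\mathcal U=\{\pm De_j:1\le j\le d+1\}$ and $T_u=e^{u\cdot A/m}$ for $u\in\mathcal U$. Thus $\|T_u^{\pm1}\|\le e^{MD/(2m)}$.

A *cut* is a function $\ell(z)=\theta\cdot x-y-b$, where $\theta\in M^{-4}\mathbb Z^d$, $|\theta|\le M$, $b\in\mathbb Z$, and $|b|\le2M^2$. There are at most $e^{M^2}$ cuts, and $|\ell|\le22M^3$ on $\mathcal U$. A cut is *valid* if $|b-\Lambda(\theta)|\le1$.

The variables of the relaxation are symmetric matrices $\rho_{t,u}$, for $1\le t\le m$ and $u\in\mathcal U$. Put
$$\rho_0=vv^T+\delta I,\qquad\rho_t=\sum_uT_u\rho_{t,u}T_u^T.$$
For a threshold $B\ge e^{-M^2}$, the basic constraints are
$$\rho_{t,u}\succ0,\qquad\sum_u\rho_{t,u}\preceq\rho_{t-1},\qquad\operatorname{tr}\rho_m\ge B.\tag{3}$$
The constraint associated with a cut is
$$\sum_u\ell(u)\rho_{t,u}\preceq0\qquad(1\le t\le m).\tag{4}$$
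This program is related to quadratic Lyapunov bounds for matrix products [6] and to the semidefinite description of quantum query algorithms [3].

*Lemma 3:* Let $\mathcal L$ be a nonempty set of cuts. Suppose that some $|x|\le M$ satisfies
$$W(x)\ge20B\max_{\ell\in\mathcal L}e^{\theta\cdot x-b}.$$
Then the set of solutions of (3) that satisfy (4) for every $\ell\in\mathcal L$ contains a ball of radius $e^{-\mathrm{poly}(M)}$.

*Proof:* Appendix III.

Rounding a solution one step at a time could incur a loss at each of the $m$ steps. The next lemma incurs a loss only $s=\log_2m$ times. It replaces sequential products by tensor products, as in postselected teleportation [24]. Because the index $i$ is shared by all steps, all blocks can be halved simultaneously for a single factor $k$.

*Lemma 4:* Let $G_{t,i}$, for $t\le m=2^s$ and $i\le k$, be real square matrices of a common size at most $k$. For any reals $c_i$ and unit vector $v$, there is a unit vector $\alpha$ such that
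$$\Bigl|\alpha^T\sum_ic_i\,G_{1,i}\otimes\cdots\otimes G_{m,i}\Bigr|\ge k^{-s}\Bigl|v^T\sum_ic_i\,G_{1,i}\cdots G_{m,i}\Bigr|.$$
An implicit description of $\alpha$ can be found in $m^{O(\log k)}$ operations. It allows any $\alpha^T(O_1\otimes\cdots\otimes O_m)\alpha$ to be evaluated at the same cost.

*Proof:* Appendix IV.

*Lemma 5:* From a solution of (3), one can generate, in $M^{O(\log k)}$ operations, a point $z\in\operatorname{conv}\mathcal U$ that has both of the following properties with probability at least $1-2^{1-M}$.

1. $\overline W(z)\ge B/(8k^{2s+1})$.
2. $\ell(z)\le1$ for every cut $\ell$ for which the solution satisfies (4).

*Proof:* Appendix V.

### C. The Integration Theorem

We combine these lemmas by the round-or-cut method [9].

*Theorem 2:* Let $W$ be $(k,M)$-regular, let $\nu$ be $M$-regular, and put $\mathcal I=\int W\nu$.

1. We have
$$M^{-O(\log k)}\,\mathcal I\le\sup_xW(x)e^{-\Phi(x)}\le M^{O(\log^2k)}\,\mathcal I.\tag{5}$$
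2. In $M^{O(\log k)}$ operations, with probability at least $1-1/M$, one can find a set $\Theta$ of size $\mathrm{poly}(M)$ and a number $B'\le M^{O(\log^2k)}\mathcal I$ such that, everywhere,
$$W\nu\le B'\max_{\theta\in\Theta}\nu_\theta.\tag{6}$$
3. For any measurable $\chi:\mathbb R^d\to[0,1]$ and $0<\varepsilon<1$, one can estimate $\int\chi W\nu$ within $\varepsilon\mathcal I$, with probability at least $1-2/M$. This takes $\varepsilon^{-O(1)}M^{O(\log^2k)}$ operations and evaluations of $\chi$ and $U$.

*Proof:* Appendix VI.

Inequality (5) has the form of the mean-field formulas of nonlinear large deviations [2], [10]. Those formulas depend on the complexity of a set of gradients. Here the error is controlled by the number of exponentials.

## IV. KL Divergence Between Mixtures With a Common Covariance

Whiten (1) and discard the directions orthogonal to the affine span of the means. This preserves the divergence and gives $\Sigma=I$ in dimension $d\le C$. Assume $P\ne Q$, and put
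$$f=P-Q,\qquad\eta=\|f\|_{L^2(\mathbb R^d)}>0.$$
The number $\eta$ has a closed form.

### A. Control of Cancellation

Let $\|F\|_\sigma^2=\mathbb EF(\sigma Z)^2$, where $Z$ is standard Gaussian. The following estimates are Gaussian versions of classical inequalities for exponential sums; compare [7].

*Lemma 6:* If $F$ is an exponential sum with frequencies $\xi_1,\dots,\xi_K$, then, for every unit $u$ and every $x$,
$$\|\partial_uF\|_\sigma\le\Bigl(\max_i|u\cdot\xi_i|+\frac K\sigma\Bigr)\|F\|_\sigma,\qquad F(x)^2\le K\|F(x+\cdot)\|_\sigma^2.$$

*Proof:* Appendix VII.

Join two means when their distance is at most one, and call the connected components *clusters*. Each cluster has diameter at most $C$. For a cluster $a$, let
$$f_a=\sum_{i\in a}(p_i-q_i)\varphi(\cdot-\mu_i).$$

*Lemma 7:* For every cluster $a$, every $j\in a$, and every $x$,
$$|f_a(x)|\le\eta\exp\bigl(O(C^3)-0.45|x-\mu_j|^2\bigr).$$

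*Proof:* Appendix VII.

Because this bound is proportional to $\eta$, we can truncate at a radius that does not grow as the divergence tends to zero.

### B. The Approximation Scheme

For $0<\varepsilon<1/2$ and a large absolute constant $L_0$, set
$$L=\lceil C+\log(1/w)+\log(1/\varepsilon)+L_0\rceil,\qquad r=L^2,\qquad M=r^4.$$
Let $\Omega_j$ consist of the points within distance $r$ of $\mu_j$ whose nearest mean is $\mu_j$.

*Lemma 8:* The integral of $h$ outside $\bigcup_j\Omega_j$ is at most $\frac\varepsilon2\mathrm{KL}(P\|Q)$. For each $j$, with the origin at $\mu_j$, one can construct in $\mathrm{poly}(C)$ operations a $(C+1,M)$-regular function $W_j$ and a convex $M$-Lipschitz function $U_j$ on $\{|x|\le r\}$ such that
$$h\le W_je^{-U_j}\ \text{ on this ball},\qquad\int_{|x|\le r}W_je^{-U_j}\le O(Cr^2)\,\mathrm{KL}(P\|Q).$$

*Proof:* Appendix VIII.

This yields the main result.

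*Theorem 3:* Let $P$ and $Q$ be any mixtures of the form (1), with smallest nonzero weight $w$, and let $0<\varepsilon<1/2$. A randomized algorithm returns a number $\widehat{\mathrm{KL}}$ satisfying
$$|\widehat{\mathrm{KL}}-\mathrm{KL}(P\|Q)|\le\varepsilon\,\mathrm{KL}(P\|Q)$$
with probability at least $3/4$, using
$$\mathrm{poly}(n,C)+\varepsilon^{-O(1)}\bigl(C+\log(1/w)\bigr)^{O(\log^2C)}$$
real arithmetic operations. The same statement holds for the squared Hellinger distance.

*Proof:* Appendix IX.

When $\log(1/w)$ is polynomial in $C$, the second term is $\varepsilon^{-O(1)}e^{O(\log^3C)}$. The bound is unchanged as $\Sigma$ is scaled, so it covers the whole range from heavy overlap to the quantizer limit.

For retrieval among classes that share the query's covariance, take the median of repeated estimates for each class, with a number of repetitions logarithmic in the database size. With high probability, the class with the smallest estimate has divergence within $(1+\varepsilon)/(1-\varepsilon)$ of the minimum.

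## V. Mixtures With Unequal Covariances

The smallest departure from a common covariance already makes the problem hard.

*Theorem 4:* Fix $\gamma\in(0,1)$. For mixtures with rational parameters of total length $N$, it is NP-hard to approximate $\mathrm{KL}(P\|Q)$ within a factor $2^{N^{1-\gamma}}$. This holds even when all components of $Q$ have covariance $I$,
$$P=(1-\delta)Q+\delta\,\mathcal G(\cdot,0,4I),$$
and $\log(1/w)$ is polynomial in the number of components.

*Proof:* Appendix X.

The components of $Q$ describe a polytope, and the wider component makes the divergence depend on the largest norm of a point in it. An extension of Theorem 3 to these pairs would therefore decide 3SAT in quasi-polynomially many operations.

## VI. Conclusion

For a common covariance, the KL similarity function admits a quasi-polynomial relative approximation scheme in real arithmetic, with no assumption on the positions of the means. With one component of a different variance, approximation is NP-hard.

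These are worst-case results, and we make no claim that the algorithm is practical. Whether polynomial time is possible remains open. The two superpolynomial steps in our argument are the repeated localization in Theorem 1 and the repeated halving in Lemma 4.

## Appendix I: Proofs of Lemmas 1 and 2

*Lemma 1.* Take independent Gaussian vectors $Z_0,\dots,Z_K$, centered and with half the covariance of $Z$. The matrix $[W(x+Z_a-Z_b)]_{a,b}$ has order $K+1$ and rank at most $K$. It is therefore not strictly diagonally dominant, so some off-diagonal entry has magnitude at least $|W(x)|/K$. Each of the $K(K+1)$ off-diagonal entries has the law of $W(x+Z)$. A union bound gives the claim. □

*Lemma 2.* By an affine change of variables, assume $a=0$ and $\Sigma=I$. Let $\nu_t\propto e^{\theta_t\cdot x-x^TH_tx/2}\nu$ have mean $a_t$ and covariance $\Sigma_t$. Starting from $\theta_0=0$ and $H_0=0$, solve
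$$d\theta_t=\Sigma_t^{-1}dB_t+\Sigma_t^{-2}a_t\,dt,\qquad dH_t=\Sigma_t^{-2}dt,$$
where $B_t$ is Brownian motion. Stop at the first time $t_*$ when $\|\Sigma_t-I\|=1/2$. The coefficients are smooth and bounded until then. Itô's formula gives
$$d\nu_t(x)=\nu_t(x)(x-a_t)^T\Sigma_t^{-1}dB_t,\qquad da_t=dB_t,\qquad d\Sigma_t=\sum_lS_l\,dB_t^l-I\,dt.$$
Here $S_l=\mathbb E[XX^T(\Sigma_t^{-1}X)_l]$, where $X$ is a centered sample of $\nu_t$. By compactness of the support, the stopped density is a martingale.

Fix a unit vector $u$, and put $Y=\Sigma_t^{-1/2}X$ and $T=\mathbb E[(u\cdot X)YY^T]$. By (F3),
$$\|T\|_{\rm HS}^2=\mathrm{Cov}(u\cdot X,\,Y^TTY)\le\sqrt{3c_*/2}\,\|T\|_{\rm HS}.$$
Consequently
$$\sum_l|S_lu|^2=\|\Sigma_t^{1/2}T\Sigma_t^{-1/2}\|_{\rm HS}^2\le c_1:=9c_*/2.$$
Let $N_t$ be the stopped martingale part of $\Sigma_t$. The second derivative of $\operatorname{tr}e^X$ in a symmetric direction $S$ is at most $\operatorname{tr}(e^XS^2)$. Hence $e^{-c_1\lambda^2t/2}\operatorname{tr}e^{\lambda N_t}$ is a supermartingale for every real $\lambda$. Taking $\lambda=\pm1/(4c_1\tau)$ gives
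$$\Pr\Bigl\{\sup_{t\le\tau}\|N_t\|\ge1/4\Bigr\}\le2d\,e^{-1/(32c_1\tau)}\le\beta.$$
Since $\tau\le1/4$, we have $t_*>\tau$ outside this event, and then $H_\tau\succeq\frac49\tau I$. Take $\nu'=\nu_{\tau\wedge t_*}$ and $Z=B_\tau$. □

## Appendix II: Proof of Theorem 1

Apply Lemma 2 repeatedly with $\beta=1/(2K(K+1))$, so that $1/\tau=O(\log K)$. Its construction preserves log-concavity and the support. We obtain a martingale of densities $\nu_j$, with means $a_j$ and covariances $\Sigma_j$.

Call a round successful if the event in Lemma 2 occurs and $W(a_{j+1})\ge W(a_j)/K$. By Lemma 1, this has conditional probability at least $\beta$.

Suppose every round succeeds, and let $H_j$ be the accumulated quadratic tilt. Then $H_1\succeq\frac49\tau M^{-2}I$. By (F2),
$$H_{j+1}\succeq H_j+\tfrac49\tau\Sigma_j^{-1}\succeq(1+\tfrac49\tau)H_j.$$
After $R=O(\log K\log M)$ rounds, (F2) gives $\operatorname{tr}\Sigma_R\le M^{-2}$. The Lipschitz bound on $\log W$ then implies
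$$\int W\nu_R\ge W(a_R)\exp\Bigl(-M\int|x-a_R|\,\nu_R\Bigr)\ge W(a_R)/e.$$
Since $W>0$, we conclude that
$$\int W\nu=\mathbb E\int W\nu_R\ge e^{-1}(\beta/K)^RW(a).\qquad\square$$

## Appendix III: Proof of Lemma 3

Let $y=1+\max_{\mathcal L}(\theta\cdot x-b)$ and $z=(x,y)$. Then $\ell(z)\le-1$ for all $\ell\in\mathcal L$, $\overline W(z)\ge7B$, and $\|z\|_1\le D/2$. We can therefore write $z=\sum_u\lambda_uu$, with probabilities $\lambda_u\ge1/(4d+4)$. Define recursively
$$\rho_{t,u}=\Bigl(1-\frac1{2m}\Bigr)\lambda_u\rho_{t-1}.$$
Let $\bar u$ be the average of $m$ independent samples from $\lambda$. Since the $T_u$ commute and $\log\overline W$ is $(M+1)$-Lipschitz,
$$\operatorname{tr}\rho_m\ge\tfrac12\mathbb E\overline W(\bar u)\ge\tfrac12\overline W(z)e^{-(M+1)D/\sqrt m}\ge2B.$$
Moreover,
$$\rho_t\succeq\tfrac12\delta e^{-MD}I,\qquad\rho_{t-1}-\sum_u\rho_{t,u}=\frac{\rho_{t-1}}{2m},\qquad\sum_u\ell(u)\rho_{t,u}\preceq-\tfrac12\rho_{t-1}.$$
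Every constraint thus has slack at least $e^{-\mathrm{poly}(M)}$. The constraints are affine maps of the variables with $\mathrm{poly}(M)$ Lipschitz constants, which gives the required ball. □

## Appendix IV: Proof of Lemma 4

Assume the right-hand side is nonzero. At level $l$, divide the $m$ steps into $2^l$ equal consecutive blocks. Let $G_i^{(l)}$ be the tensor product, over the blocks, of the ordinary products of $G_{t,i}$ within each block. We construct unit vectors $\alpha_l$, with $\alpha_0=v$, such that
$$N_l=\Bigl|\alpha_l^T\sum_ic_iG_i^{(l)}\Bigr|$$
satisfies $N_{l+1}\ge N_l/k$.

Write $G_i^{(l)}=X_iY_i$, where $X_i$ is the tensor product of the first halves of the blocks and $Y_i$ that of the second halves. Up to the order of the tensor factors, $G_i^{(l+1)}=X_i\otimes Y_i$.

Choose an orthonormal basis $\{b_p\}$ of the span of the vectors $X_i^T\alpha_l$. It has at most $k$ elements, and
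$$\alpha_l^T\sum_ic_iX_iY_i=\sum_p\sum_ic_i(\alpha_l^TX_ib_p)\,b_p^TY_i=\sum_p(\alpha_l\otimes b_p)^T\Bigl(\sum_ic_iX_i\otimes Y_i\Bigr)(b_p\otimes I).$$
Some summand has norm at least $N_l/k$, and $b_p\otimes I$ has operator norm one. We may therefore take $\alpha_{l+1}=\alpha_l\otimes b_p$, choosing $p$ to maximize $N_{l+1}$. Set $\alpha=\alpha_s$.

For the computation, store the chosen vector as $b_p=\sum_i\lambda_iX_i^T\alpha_l$. If $O$ and $O'$ are tensor products of matrices, then
$$\alpha_{l+1}^T(O\otimes O')\alpha_{l+1}=(\alpha_l^TO\alpha_l)\sum_{i,j}\lambda_i\lambda_j\,\alpha_l^TX_iO'X_j^T\alpha_l.$$
One evaluation at level $l+1$ thus reduces to $k^2+1$ evaluations of the same kind at level $l$. The Gram matrix that determines the basis, and the candidate values of $N_{l+1}^2$, require $\mathrm{poly}(k)$ evaluations. The total cost is $(k^2+1)^s\,\mathrm{poly}(m,k)=m^{O(\log k)}$. □

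## Appendix V: Proof of Lemma 5

*Factorization.* Put
$$R_t=\rho_t^{1/2},\qquad E_{t,u}=R_{t-1}^{-1}\rho_{t,u}R_{t-1}^{-1},\qquad Y_{t,u}=E_{t,u}^{1/2}R_{t-1}T_u^TR_t^{-1}.$$
Direct substitution gives
$$\sum_uE_{t,u}\preceq I,\qquad\sum_uY_{t,u}^TY_{t,u}=I,\qquad R_t=\sum_uT_uR_{t-1}E_{t,u}^{1/2}Y_{t,u}.\tag{7}$$
By Cauchy–Schwarz, the map $X\mapsto\sum_uT_uXE_{t,u}^{1/2}Y_{t,u}$ increases the Hilbert–Schmidt norm by a factor at most $e^{MD/(2m)}$. Replacing $R_0$ by $vv^T$ in the recursion (7) therefore changes $R_m$ by at most $\sqrt{k\delta}\,e^{MD/2}\le\sqrt B/2$. Since $\|R_m\|_{\rm HS}^2\ge B$, the resulting matrix has a row of squared norm at least $B/(4k)$.

Let $F(z)=\sum_{i\le k}c_ie^{\xi_i\cdot z}$ be the corresponding coordinate of $e^{z\cdot A}v$. Then $F^2\le\overline W$, and the row equals
$$v^T\sum_ic_iG_{1,i}\cdots G_{m,i},\qquad G_{t,i}=\sum_ue^{\xi_i\cdot u/m}E_{t,u}^{1/2}Y_{t,u}.$$

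*A distribution on points.* Take $\alpha$ from Lemma 4. For $\mathbf u\in\mathcal U^m$, with average $\bar u$, define
$$E_{\mathbf u}=\bigotimes_tE_{t,u_t},\qquad Y_{\mathbf u}=\bigotimes_tY_{t,u_t},\qquad\omega(\mathbf u)=\alpha^TE_{\mathbf u}\alpha.$$
By (7), $\omega$ is nonnegative with total mass at most one, and $\sum_{\mathbf u}Y_{\mathbf u}^TY_{\mathbf u}=I$. Lemma 4 and Cauchy–Schwarz give
$$\frac B{4k^{2s+1}}\le\Bigl|\sum_{\mathbf u}F(\bar u)\,\alpha^TE_{\mathbf u}^{1/2}Y_{\mathbf u}\Bigr|^2\le\sum_{\mathbf u}\omega(\mathbf u)F(\bar u)^2=:Z.$$
Let $\omega'=\omega F^2/Z$. After expanding $F^2$, the probability of any prefix of $\mathbf u$ is a sum of at most $k^2$ tensor product evaluations. By Lemma 4, we can sample $\omega'$ sequentially in $M^{O(\log k)}$ operations. A sample has $F(\bar u)^2\ge Z/2$ with probability at least $1/2$.

*The cuts.* If (4) holds for $\ell$, then $\sum_u\ell(u)E_{t,u}\preceq0$. Put $H=22M^3$ and $\lambda=1/(2H^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
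$$0\preceq\sum_ue^{\lambda\ell(u)}E_{t,u}\preceq(1+\lambda^2H^2)I.$$
Taking tensor products and applying Markov's inequality gives
$$\omega\{\ell(\bar u)>1\}\le e^{-m/(4H^2)}.$$
On $\operatorname{conv}\mathcal U$ we have $F^2\le e^{MD}$. The $\omega'$-probability that any such cut has $\ell(\bar u)>1$ is therefore at most
$$e^{M^2+MD-m/(4H^2)}/Z=e^{-\Omega(M^4)}.$$
Draw $\lceil M\rceil$ samples and return the $\bar u$ with the largest value of $F^2$. □

## Appendix VI: Proof of Theorem 2

Write $W^*=\sup We^{-\Phi}$.

*The upper bound in (5).* Given $x$, let $\theta$ attain $\Phi(x)$, and let $a=\nabla\Lambda(\theta)$ be the mean of $\nu_\theta$. Optimality over the ball gives $\theta\cdot(x-a)=M|x-a|$. Hence $W(x)e^{-\theta\cdot x}\le W(a)e^{-\theta\cdot a}$. Apply Theorem 1 to $We^{-\theta\cdot x}$ and $\nu_\theta$, with parameters $k^2$ and $M^2$. It gives
$$W(a)e^{-\theta\cdot a}\le M^{O(\log^2k)}e^{-\Lambda(\theta)}\mathcal I,$$
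which proves the bound.

*Finding a cut.* For $|x|\le D$, one can find in $\mathrm{poly}(M)$ operations a valid cut with
$$\theta\cdot x-b\ge\Phi(x)-3.\tag{8}$$
First maximize the concave function $\theta\cdot x-\Lambda(\theta)$ within one by projected gradient ascent. Its gradient is $x-\mathbb E_{\nu_\theta}X$, which (F1) estimates within $1/(10M)$. Next round $\theta$ toward zero on the grid, losing at most one. Finally estimate $\Lambda(\theta)$ within $1/2$ and round to an integer $b$. Each call can be made to fail with probability at most $\mathrm{poly}(M)e^{-M}$.

*The algorithm.* Start with $B=e^{-M^2}$ and $\mathcal L=\{-y\}$. All solutions of (3) lie in a ball of radius $e^{\mathrm{poly}(M)}$. Run the ellipsoid method from this ball, treating each center as follows.

1. If it violates (3), use the violated constraint.
2. Otherwise, obtain $z=(x,y)$ from Lemma 5 and a valid cut $\ell$ satisfying (8). If the center violates (4) for $\ell$, add $\ell$ to $\mathcal L$ and use that constraint.
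3. If it does not, double $B$ and restart.

Stop when the ellipsoid has smaller volume than the ball of Lemma 3. Each run has $\mathrm{poly}(M)$ steps.

In case 3 we have $\ell(z)\le1$, so $y\ge\Phi(x)-4$ and
$$B\le8k^{2s+1}\overline W(z)\le8e^4k^{2s+1}W^*.$$
Also $W^*\ge e^{-M^2}$, because $\Phi$ vanishes at the mean of $\nu$. Since $\mathcal I\le e^{M^2}$, there are $O(M^2)$ restarts, and the final threshold satisfies $B\le M^{O(\log k)}W^*$. All subroutines succeed with total probability at least $1-1/M$. We abort if the number of restarts exceeds its bound.

The final ellipsoid contains every solution of (3) that satisfies (4) for the final list $\mathcal L$. Let $\Theta$ be the set of slopes in that list. Lemma 3 and the validity of the cuts imply
$$W(x)\le20eB\max_{\theta\in\Theta}e^{\theta\cdot x-\Lambda(\theta)}\qquad(|x|\le M).$$
This is (6), with $B'=20eB$. Integration gives $\mathcal I\le B'|\Theta|\le M^{O(\log k)}W^*$, which completes (5).

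*Integration.* Sample from $\pi=|\Theta|^{-1}\sum_\theta\nu_\theta$. The variable $\chi W\nu/\pi$ has the desired mean and lies in $[0,B'|\Theta|]$. By Chebyshev's inequality, $\varepsilon^{-2}M^{O(\log^2k)}$ samples give error at most $\varepsilon\mathcal I/3$, except with probability $1/(2M)$.

Estimating each $\Lambda(\theta)$ within $\varepsilon/10$ changes the estimator by a factor between $e^{-\varepsilon/10}$ and $e^{\varepsilon/10}$. By (F1), we can afford sampling errors whose sum, together with the failure probabilities of these estimates, is at most $1/(2M)$. □

## Appendix VII: Proofs of Lemmas 6 and 7

*Lemma 6.* Assume the frequencies are distinct, and apply Gram–Schmidt to the exponentials. In the resulting basis, $\partial_u$ has an upper triangular matrix $A$ with diagonal entries $u\cdot\xi_i$. Its adjoint in the Gaussian $L^2$ space is $\partial_u^*=-\partial_u+u\cdot x/\sigma^2$, and
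$$\|\partial_u^*F\|_\sigma^2=\|\partial_uF\|_\sigma^2+\sigma^{-2}\|F\|_\sigma^2.$$
Bessel's inequality gives $\sum_bA_{ab}^2\le\sum_bA_{ba}^2+\sigma^{-2}$. Summing over $a\le j$ yields
$$\sum_{a\le j<b}A_{ab}^2\le j/\sigma^2.$$
Summing over $j$ shows that the off-diagonal part has Hilbert–Schmidt norm at most $K/\sigma$. This proves the first bound.

For the second, consider the kernel $F(x+y-y')$ on $L^2(N(0,\sigma^2I/2))$. It has rank at most $K$, trace $F(x)$, and Hilbert–Schmidt norm $\|F(x+\cdot)\|_\sigma$. The squared trace is at most the rank times the squared Hilbert–Schmidt norm. □

*Lemma 7.* Put the origin at $\mu_j$, and let $F=f/\varphi$ and $F_a=f_a/\varphi$. Use the norm with $\sigma=1/\sqrt2$, for which $\|F\|=(4\pi)^{d/4}\eta$.

There is a unit vector $u$ such that
$$|u\cdot(\mu_i-\mu_l)|\ge C^{-3}|\mu_i-\mu_l|\quad\text{for all }i,l.$$
Indeed, a random direction fails for a given pair with probability at most $\sqrt d\,C^{-3}$. Put $\lambda_i=u\cdot\mu_i$. For $l\in a$ and $i\notin a$, we have $|\lambda_l|\le C$ and $|\lambda_i-\lambda_l|\ge C^{-3}$. In particular, $|\lambda_i|\ge C^{-3}$.

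Apply the operators $R_i=1-\partial_u/\lambda_i$, for $i\notin a$, in decreasing order of $|\lambda_i|$. Each removes the $i$th exponential. By Lemma 6, its norm on the span of the exponentials still present is at most
$$1+\frac{\max(|\lambda_i|,C)+2C}{|\lambda_i|}\le4C^4.$$
Thus $\|\prod_iR_iF_a\|\le(4C^4)^C\|F\|$.

On the span of the exponentials of $a$, the eigenvalues of $R_i$ have magnitude $|\lambda_i-\lambda_l|/|\lambda_i|\ge1/(2C^4)$. In dimension $p$, we have $\|R^{-1}\|\le\|R\|^{p-1}/|\det R|$. Hence $\|R_i^{-1}\|\le(8C^8)^C$ on this span, and $\|F_a\|\le e^{O(C^3)}\eta$.

Finally, Lemma 6 bounds every unit directional derivative on this span by $3C$. It follows that $|F_a(x)|\le\sqrt C\,e^{3C|x|}\|F_a\|$. Multiply by $\varphi(x)$ and use $3C|x|\le0.05|x|^2+45C^2$. □

## Appendix VIII: Proof of Lemma 8

Write $\mathrm{KL}$ for $\mathrm{KL}(P\|Q)$. Since $P+Q\le2$, inequality (2) gives $\eta^2\le4\,\mathrm{KL}$. Also $\eta\le2$. Fix $j$ and put the origin at $\mu_j$.

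*The logarithmic factor.* Let $D_j$ be the distance to the nearest mean with $q_i>0$. Set $\kappa=1$ if $D_j\le100r$, and $\kappa=D_j^2$ otherwise. Since $\log_+(P/Q)\le L+D_j^2+|x|^2$, inequality (2) gives
$$h\le10^5\kappa(r^2+|x|^2)g\quad\text{everywhere}.\tag{9}$$
We also have
$$\kappa g\le8h\quad(|x|\le2r),\qquad\kappa\eta^2\le64e^L\,\mathrm{KL}.\tag{10}$$
For $\kappa=1$, these follow from the bounds above. Otherwise $p_j\ge w$, and on $|x|\le2r$,
$$\log(P/Q)\ge(D_j-2r)^2/2-2r^2-L\ge\kappa/4.$$
On that ball, $h\ge\kappa P/8\ge\kappa g/8$. Integration gives $\mathrm{KL}\ge\kappa w/16$, which proves (10).

*The tails.* Suppose $\mu_j$ is the mean nearest to $x$. Lemma 7 and $P+Q\ge w\varphi$ give
$$g(x)\le\eta^2\exp\bigl(O(L^3)-0.4|x|^2\bigr).$$
Integrate (9) over such points with $|x|>r$, use (10), and sum over $j$. The result is at most
$$\exp\bigl(O(L^3)-0.3r^2\bigr)\mathrm{KL}\le\varepsilon\,\mathrm{KL}/2.$$

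*The local model.* Let $J$ be the union of the clusters that have a mean within $5r$ of the origin. All its means have norm at most $6r$. Define
$$F=\sum_{i\in J}(p_i-q_i)e^{\mu_i\cdot x-|\mu_i|^2/2},\qquad S=\sum_{i\in J}(p_i+q_i)e^{\mu_i\cdot x-|\mu_i|^2/2},$$
and put $\phi=e^{-U_j}=\varphi/S$ and $\eta_0=\eta e^{-r^2}$. Then $S\ge w$, $\int\phi\le1/w$, and $U_j$ is convex and $8r$-Lipschitz on $|x|\le2r$.

Every omitted mean is at distance at least $3r$ from that ball. Lemma 7 and a direct bound on the omitted densities therefore give, on the ball,
$$|f/\varphi-F|\le\eta_0,\qquad\varphi S\le P+Q\le2\varphi S.$$
Consequently
$$g\le2\phi(F^2+\eta_0^2),\qquad\phi F^2\le4g+2\phi\eta_0^2\qquad(|x|\le2r).\tag{11}$$

Let $\sigma=r^{-3}$ and
$$W(x)=\|F(x+\cdot)\|_\sigma^2+\eta_0^2.$$
The Gram matrix of the exponentials has entries $e^{\sigma^2|\mu_i+\mu_l|^2/2}$. Use it to express the partial derivatives in an orthonormal basis, and append a zero block for the constant $\eta_0$. Lemma 6 bounds the directional derivatives by $6r+Cr^3\le M/2$. Thus $W$ is $(C+1,M)$-regular.

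Lemma 6 and (11) also give $g\le2CW\phi$. By (9), the function
$$W_j=4\cdot10^5\kappa Cr^2\,W$$
satisfies $h\le W_j\phi$ on $|x|\le r$.

*The mass of the model.* Lemma 7 gives $F(y)^2\le\eta^2e^{O(C^3)+|y|^2}$ everywhere. For $|x|\le r$, it follows that
$$\mathbb E\bigl[F(x+\sigma Z)^2;\ |Z|>r^2\bigr]\le\eta^2e^{O(r^2)-r^4/8}\le\eta_0^2.$$
When $|Z|\le r^2$, the shift has length at most $1/r$, so $\phi(x)\le e^8\phi(x+\sigma Z)$. Using (11),
$$\int_{|x|\le r}W\phi\le e^8\int_{|x|\le2r}F^2\phi+\frac{2\eta_0^2}w\le4e^8\int_{|x|\le2r}g+O(\eta_0^2/w).$$
By (10), this is $O(\mathrm{KL}/\kappa)$, as required. □

## Appendix IX: Proof of Theorem 3

If $p_j=q_j$ for all $j$, return zero. Otherwise, for each $j$, apply part 3 of Theorem 2 to $W_j$, the normalized density $e^{-U_j}$, and
$$\chi_j=\mathbf 1_{\Omega_j}\,h\,e^{U_j}/W_j.$$
Lemma 8 ensures that $0\le\chi_j\le1$. Estimate the normalizing constant by (F1). In both steps use accuracy $c\varepsilon/(C^2r^2)$, with $c$ a small absolute constant.

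Each $\int_{\Omega_j}h$ is then estimated within $\varepsilon\,\mathrm{KL}/(2C)$. The omitted tails contribute at most $\varepsilon\,\mathrm{KL}/2$. The total failure probability is $O(C/M)<1/4$.

After preprocessing, the cost is $\varepsilon^{-O(1)}L^a$, where $a=O(\log^2C)$. The inequality $t^a\le a^ae^t$ absorbs the dependence of $L^a$ on $\log(1/\varepsilon)$ into a factor $C^{O(a)}/\varepsilon$. This gives the stated bound.

The Hellinger integrand $(\sqrt P-\sqrt Q)^2$ lies between $g/2$ and $g$. The same proof therefore applies with $\kappa=1$. □

## Appendix X: Proof of Theorem 4

*A polytope.* Take a 3SAT formula on $d$ variables, with three distinct variables per clause. Form a list of vectors $a_i$ containing all $\pm e_j$ and, for each clause, minus the sum of the signed unit vectors of its literals. A point $y\in\{\pm1\}^d$ satisfies the formula exactly when every $a_i\cdot y\le1$.

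Put $\kappa=8d$. If the formula is unsatisfiable, then
$$\max_i(a_i\cdot y-1)\le1/\kappa\quad\Longrightarrow\quad|y|^2<d-1/4.\tag{12}$$
Indeed, all $|y_j|\le1+1/\kappa$. Some $|y_j|\le1/2$, since otherwise the signs of $y$ would satisfy every clause.

*The mixtures.* Let $C$ be one plus the length of the list, and let $t$ be a sufficiently large fixed power of $C$. Give $Q$ the means $0$ and $\mu_i=\kappa ta_i$. Choose $q_i/q_0$ to be a power of two within a factor two of $\exp(|\mu_i|^2/2-\kappa t^2)$, and normalize. Choose $\delta/q_0$ to be a power of two within a factor two of $2^de^{-3dt^2/8}$. The construction takes polynomial time, with $N=O(C^3t^2)$ and $\log(1/w)=O(C^2t^2)$.

Write $\psi=\mathcal G(\cdot,0,4I)$ and $x=ty$. With $\asymp$ denoting equality up to absolute factors,
$$S:=\frac Q{q_0\varphi}\asymp1+\sum_ie^{\kappa t^2(a_i\cdot y-1)},\qquad V:=\frac{\delta\psi}{q_0\varphi}\asymp e^{3t^2(|y|^2-d)/8}.$$
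Moreover $S\ge1$ and $P-Q=q_0\varphi(V-\delta S)$. Put $K_0=q_0e^{-dt^2/2}$.

*Satisfiable formulas.* Let $y^*$ be a satisfying assignment. On $|x-ty^*|\le1/(\kappa t)$, we have $S=O(C)$, $V\asymp1$, and $\delta S=o(1)$. Integrating $h\ge g/2$ there gives
$$\mathrm{KL}\ge K_0(Ct)^{-O(d)}.$$

*Unsatisfiable formulas.* On $|y|^2\le d+1$, use
$$h\le\frac{(P-Q)^2}Q\le\frac{q_0\varphi V^2}S+\delta^2Q\le O(K_0)\frac{e^{t^2(|y|^2-d)/4}}S+\delta^2Q.$$
The first term is $O(K_0e^{-t^2/16})$ when $|y|^2<d-1/4$. The same bound holds in the remaining shell, where (12) gives $S\ge e^{t^2}/2$. The whole region has volume $(Ct)^{O(d)}$.

On $|y|^2>d+1$, we have $h\le\delta^2Q$ if $P<Q$. If $P\ge Q$, then
$$h\le(P-Q)\log(P/Q)\le\delta\psi\log(1+V)\le\delta\psi\,(2+|x|^2).$$
In polar coordinates, the last function integrates over this region to at most $K_0e^{-t^2/8}(Ct)^{O(d)}$. Finally, $\delta^2\le4^{d+1}K_0e^{-dt^2/4}$. Hence
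$$\mathrm{KL}\le K_0e^{-t^2/16}(Ct)^{O(d)}.$$

The two cases differ by a factor at least $e^{t^2/20}$. When $t$ is a sufficiently large power of $C$, depending on $\gamma$, this exceeds $2^{2N^{1-\gamma}}$. The stated approximation therefore decides satisfiability. □
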